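# Estimating and Steering a Bloch Ensemble with Unknown Population Density: Optimal Rates and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuum of Bloch equations without relaxation, indexed by $d\ge2$ parameters: Larmor dispersion, rf inhomogeneity and $d-2$ spatial coordinates. The initial states and the population density are unknown. The output is the population integral of a harmonic homogeneous polynomial of positive degree. Chen proved, for $d=2$, that the noise-free responses to all inputs determine the unknowns. We determine what can be achieved in *one* run of duration $T$ with white measurement noise. If the unknowns range over a Sobolev ball of order $s>d/2$, the least worst-case mean square error has order $T^{-s/(s+d)}$. This holds both for estimation and for steering the ensemble to a prescribed $H^s$ profile by output feedback. Errors in the states are weighted by the density, and taken up to sign if the degree is even. The rate is attained under any positive bound on the input, and no feedback of any amplitude improves it. We then consider nondegenerate i.i.d. inputs made of short constant pulses. A Luenberger observer converges without noise, and consistent estimation is possible with noise, if and only if a Riesz potential of the underlying nonatomic measure is almost everywhere infinite. For Lebesgue measure this holds when $d=2$, with an error that decays at best logarithmically, and fails when $d\ge3$.

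## 1 Introduction and Main results

An ensemble system is a continuum of control systems that differ in their parameters and receive the same input. The standard example is the ensemble of Bloch equations. Its approximate controllability was established by Li and Khaneja [1] and by Beauchard, Coron and Rouchon [2]. Lie algebraic criteria for other ensembles appear in [3, 4]. Feedback laws are known for local stabilization of a continuum, using the whole profile of states [5], and for countable ensembles [6]. Feedback based on moments of the ensemble is studied in [7].

In an experiment one measures only a sum over the population, and the population itself is unknown. Chen [8] formulated the resulting observability problem. He proved that one integrated harmonic polynomial determines both the density and the initial states, up to a sign for even degree. His theorem compares exact outputs under all inputs. But an unknown initial profile is available only once, and measurements are noisy. Three questions therefore remain.

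- How accurately can the unknowns be estimated in one run?
- How accurately can such an ensemble be steered?
- Does a simple observer work if the input is just random, as in stochastic NMR [9]?

We answer the first two up to constant factors, and the third by a necessary and sufficient condition. To our knowledge, neither error bounds nor a strongly convergent observer were previously available for this model. The general theory of Luenberger observers for unitary systems gives weak convergence [10, 11]. We show that strong convergence depends on the dimension of the population.

### 1.1 System model: Bloch ensemble with a noisy output

Let $d\ge2$ and $\Sigma=\prod_{j=1}^d[a_j,b_j]$, with $a_j<b_j$ and $a_2>0$. Define $\Omega_ix=e_i\times x$ for $i=1,2,3$, and put
$$B_0=\sigma_1\Omega_3,\qquad B_1=\sigma_2\Omega_1,\qquad B_2=\sigma_2\Omega_2,\qquad B_j=\sigma_j\Omega_3\quad(3\le j\le d).$$
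For $u\in\mathbb R^d$ write $B(\sigma,u)=B_0+\sum_{j\ge1}u_jB_j$. We consider
$$\dot x_\sigma=B(\sigma,u(t))x_\sigma,\qquad y(t)=\int_\Sigma\phi(x_\sigma(t))\rho(\sigma)\,d\sigma,\qquad dY=y\,dt+dW. \tag{1}$$
Here $x_\sigma\in S^2$, $\rho\ge0$ is the density, and $W$ is a standard Brownian motion. The observation function $\phi$ is a nonzero element of the space $V$ of harmonic homogeneous polynomials of a fixed degree $n\ge1$. For $n=1$, $y$ is a component of the bulk magnetization.

For $d=2$, the dynamics and $y$ are those of [8], up to a rotation of coordinates and the sign of an input. For $j\ge3$, $\sigma_j$ is a position and $u_j$ is a field gradient. An input is *admissible* if it takes values in $[-\bar u,\bar u]^d$, where $\bar u>0$ is fixed and may be arbitrarily small.

### 1.2 Problem formulation: Estimation and steering in one run

Give $V$ the inner product $\langle p,q\rangle=(2n+1)\int_{S^2}pq$, where the area measure has mass one. Let $z(x)\in V$ represent evaluation at $x$, so that $\langle p,z(x)\rangle=p(x)$. By the addition theorem, $\langle z(x),z(x')\rangle=P_n(x\cdot x')$, where $P_n$ is the Legendre polynomial. Hence $|z(x)|=1$, and
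$$\operatorname{dist}(x,x'):=|z(x)-z(x')|$$
is comparable to $|x-x'|$ for odd $n$ and to $\min_\pm|x\pm x'|$ for even $n$. The sign ambiguity for even $n$ is unavoidable [8].

**Definition 1.** A *controller* is a locally integrable input that is progressively measurable with respect to $Y$ and an independent random seed. An *estimator* is a measurable function $(\hat x,\hat\rho)$ of the seed and of $Y|_{[0,T]}$. Given a target profile $x^*$, their errors are
$$\mathcal E_{\rm est}=\int_\Sigma\Big[(\hat\rho-\rho)^2+\rho^2\operatorname{dist}(\hat x_\sigma,x_\sigma(0))^2\Big]d\sigma,\qquad
\mathcal E_{\rm st}=\int_\Sigma\rho^2\operatorname{dist}(x_\sigma(T),x^*_\sigma)^2\,d\sigma .$$

Since $y$ is bounded, Girsanov's theorem defines the law of the closed loop. Let $\mathcal P(s,K)$ be the set of pairs $(x_\Sigma(0),\rho)$ with $\|x_\Sigma(0)-e_3\|_{H^s}\le K$ and $\|\rho\|_{H^s}\le K$.

### 1.3 Main results

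**Theorem 1.1.** *Fix $s>d/2$, $K>0$ and $x^*\in H^s(\Sigma,S^2)$. There are $c,C,T_0>0$ such that the following hold for $T\ge T_0$, with suprema taken over $\mathcal P(s,K)$.*

1. *Some admissible open-loop input and some estimator satisfy $\sup\mathbb E\,\mathcal E_{\rm est}\le CT^{-s/(s+d)}$.*
2. *Some admissible controller satisfies $\sup\mathbb E\,\mathcal E_{\rm st}\le CT^{-s/(s+d)}$.*
3. *For every controller, admissible or not, and every estimator, both suprema are at least $cT^{-s/(s+d)}$. Both lower bounds persist if the density is known. The first also persists if instead the initial profile is known.*

**Remark 1.** The proof of item 3 would also apply if each spin could be rotated individually. Up to a constant, one weak broadcast input therefore does as well as individual control. For the model of [8], the rate is $T^{-s/(s+2)}$.

The second result concerns random inputs. Let $\mathcal A\subset\mathbb R^d$ be a finite set contained in no affine hyperplane, with probabilities $p_a>0$. Fix $\tau>0$ such that
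$$\tau n\|B(\sigma,a)\|_{\rm op}\le1\qquad(\sigma\in\Sigma,\ a\in\mathcal A).\tag{2}$$
The *random input* is constant on each interval $[k\tau,(k+1)\tau)$, with independent values of law $(p_a)$.

We now allow any nonzero, finite, nonatomic Borel measure $\nu$ on $\Sigma$ in place of $d\sigma$. The unknown pair is any measurable profile together with any nonnegative $\rho\in L^2(\nu)$. Let $A(\sigma,u)$ be the action $p\mapsto-\nabla p\cdot B(\sigma,u)x$ on $V$. For a gain $\kappa>0$, the *Luenberger observer* is
$$\dot{\hat m}_\sigma=A(\sigma,u(t))\hat m_\sigma+\kappa\Big(y(t)-\int_\Sigma\langle\phi,\hat m_{\sigma'}\rangle\,d\nu(\sigma')\Big)\phi. \tag{3}$$

**Theorem 1.2.** *Under the random input, the following are equivalent.*

1. $\displaystyle\int_\Sigma|\sigma-\sigma'|^{-2}\,d\nu(\sigma')=\infty$ *for $\nu$-almost every $\sigma$.*
2. *For almost every input, every unknown pair and every $\hat m(0)\in L^2(\nu;V)$, the noise-free observer (3) satisfies $\hat m(t)-\rho\,z(x_\Sigma(t))\to0$ in $L^2(\nu;V)$.*
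3. *There is a family of estimators such that, for almost every input and every unknown pair, the mean of $\mathcal E_{\rm est}$ over the noise tends to zero as $T\to\infty$.*

**Corollary 1.3.** *Let $\nu$ be Lebesgue measure and use the random input.*

1. *If $d=2$, the statements of Theorem 1.2 hold. However, for $s>1$ and large $T$, every estimator has $\sup_{\mathcal P(s,K)}\mathbb E\,\mathcal E_{\rm est}\ge c(\log T)^{-s/(s+1)}$.*
2. *If $d\ge3$, they fail. For any two unknown pairs and almost every input, the two laws of the entire record $(Y_t)_{t\ge0}$ are mutually absolutely continuous.*

**Remark 2.** If $\nu$-balls of radius $r$ centered on the support have mass comparable to $r^\alpha$, the criterion reads $\alpha\le2$. It is an analogue of Pólya's recurrence theorem, and the model of [8] is exactly critical. The same threshold occurs in the theory of Hilbert–Schmidt perturbations of commuting operators [12, 13]. That theory, and the relation between recurrence and the range of a random walk [14], suggested the argument of Section 5. Recurrence for a single monitored unitary is treated in [15].

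*Organization of the paper.* Section 2 fixes notation. Section 3 describes how random pulses separate two individual systems, which is the basis of both theorems. Sections 4 and 5 contain their proofs, and Section 6 concludes.

## 2 Definitions and Notations

The letters $c,C$ denote positive constants that depend only on the fixed data. Matrices carry the Frobenius norm $|\cdot|$, and $\|\cdot\|_\infty$ is its supremum over $\Sigma$. In a product of orthogonal matrices, the errors of the factors add. We write $\Delta=|\sigma-\sigma'|$.

### 2.1 Function spaces

Let $\mathcal H=L^2(\nu;V)$, with norm $\|\cdot\|$. Outside Section 5 and Lemma 2, $\nu$ is Lebesgue measure. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms of operators, and identify Hilbert–Schmidt operators with their matrix kernels. For $s>d/2$, bounded subsets of $H^s(\Sigma)$ are equicontinuous, and they remain bounded under products and composition with smooth maps. Note that $s>d/2$ implies $s>1$.

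### 2.2 Lie algebra representation

The group $SO(3)$ acts orthogonally on $V$ by $p\mapsto p\circ g^{-1}$, and $z$ is equivariant. Let $L_i$ and $A_j$ be the images of $\Omega_i$ and $B_j$ under the induced representation. It is irreducible over $\mathbb C$, and
$$[L_1,L_2]=L_3\ \text{(cyclically)},\qquad L_1^2+L_2^2+L_3^2=-n(n+1)I,\qquad \|A(\sigma,u)\|_{\rm op}=n\|B(\sigma,u)\|_{\rm op}.$$

Let $R_t(\sigma)$ be the propagator of $A(\sigma,u(t))$. Put $m(\sigma)=\rho(\sigma)z(x_\sigma(0))$ and $\psi_t=R_t^\top\phi$. Then
$$y(t)=\langle\psi_t,m\rangle_{\mathcal H},\qquad|\psi_t(\sigma)|=|\phi|.$$
For an open-loop input, set $G_T=\int_0^T\psi_t\otimes\psi_t\,dt$. Then
$$\int_0^T\psi_t\,dY_t=G_Tm+\zeta_T,\tag{4}$$
where $\zeta_T$ is centered Gaussian with covariance $G_T$.

If $m=\rho z(x)$ and $m'=\rho'z(x')$, the triangle inequality gives
$$\tfrac12|m-m'|^2\le(\rho-\rho')^2+\rho^2\operatorname{dist}(x,x')^2\le5|m-m'|^2.\tag{5}$$
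Replacing an estimate of $m(\sigma)$ by a nearest point of the form $\rho'z(x')$ at most doubles its error. It therefore suffices to estimate $m$.

## 3 Random pulses on a pair of systems

Add to $\mathcal A$ an *empty letter* $\varnothing$ of duration zero. Put $q_\varnothing=1/2$ and $q_a=p_a/2$. A sequence of independent letters of law $(q_a)$ produces the same input signal, in law, as before. Set $U_\varnothing=I$ and $U_a(\sigma)=e^{\tau A(\sigma,a)}$. For operators $X$ on $\mathcal H$, define
$$\Phi(X)=\sum_aq_aU_a^\top XU_a .$$
If $R$ is the propagator of $k$ random letters, then $\mathbb E\,R^\top XR=\Phi^k(X)$. On kernels, $\Phi$ acts pointwise through the maps
$$\Phi_{\sigma\sigma'}(X)=\sum_aq_aU_a(\sigma)^\top XU_a(\sigma'),\qquad X\in\operatorname{End}V.$$
Let $\Pi X=(\operatorname{tr}X/\dim V)\,I$.

**Proposition 3.1.** *There are $c,C,\Delta_0>0$ with the following properties.*

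1. *For all $\sigma,\sigma'$, we have $|\Phi_{\sigma\sigma'}X|^2\le(1-c\Delta^2)|X|^2$.*
2. *If $\Delta\le\Delta_0$, then $\Phi_{\sigma\sigma'}$ has a simple real eigenvalue $\lambda$, symmetric in $(\sigma,\sigma')$. This eigenvalue and its spectral projection $\Pi_{\sigma\sigma'}$ satisfy*
$$e^{-C\Delta^2}\le\lambda\le e^{-c\Delta^2},\qquad\|\Pi_{\sigma\sigma'}-\Pi\|_{\rm op}\le C\Delta,\qquad\|\Phi_{\sigma\sigma'}^k-\lambda^k\Pi_{\sigma\sigma'}\|_{\rm op}\le Ce^{-ck}.$$

### 3.1 The Casimir element separates parameters

The next lemma is a quantitative form of the Casimir construction in [8]. Write $D_jX=A_j(\sigma)X-XA_j(\sigma')$.

**Lemma 1.** *For each $\sigma$, only scalars commute with all the $A_j(\sigma)$. Moreover, $\sum_{j=0}^d|D_jX|\ge c\Delta|X|$.*

*Proof.* The first claim follows from irreducibility, since $A_1$ and $A_2$ generate the $L_i$. For the second, put
$$\xi(Z)=Z[A_1,A_2]+A_1[A_2,Z]+A_2[Z,A_1].$$
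Then $\xi(tL_3)=-n(n+1)t\sigma_2^2I$. Taking $Z=A_0$, $[A_1,A_2]$, $A_3,\dots,A_d$ shows that the scalar functions
$$\sigma_1\sigma_2^2,\quad\sigma_2^4,\quad\sigma_3\sigma_2^2,\ \dots,\ \sigma_d\sigma_2^2\tag{6}$$
are noncommutative polynomials in the $A_j$. For each such polynomial $p$, telescoping gives
$$|p(A(\sigma))X-Xp(A(\sigma'))|\le C\sum_j|D_jX|.$$
The map (6) has a Lipschitz inverse because $a_2>0$. ∎

### 3.2 Proof of Proposition 3.1

Let $O_aX=U_a(\sigma)^\top XU_a(\sigma')$. For $a\in\mathcal A$ we have $O_a=e^{-\tau D(a)}$, where $D(a)=D_0+\sum_ja_jD_j$ is skew-adjoint. By (2), $\|\tau D(a)\|_{\rm op}\le2$, so $|O_aX-X|\ge\frac\tau2|D(a)X|$. Each $D_j$ is a linear combination of the $D(a)$. Keeping only the terms that involve the empty letter, we get
$$|X|^2-|\Phi_{\sigma\sigma'}X|^2=\tfrac12\sum_{a,b}q_aq_b|O_aX-O_bX|^2\ge c\sum_j|D_jX|^2.$$
Lemma 1 now gives item 1.

The map $\Phi_{\sigma\sigma}$ fixes $I$ and preserves the traceless matrices. By the last display, Lemma 1 and compactness, its norm on the traceless matrices is at most $1-c$. Its resolvent is thus uniformly bounded on
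$$\{w\in\mathbb C:\ |w|\ge1-c/2,\ |w-1|\ge c/4\}.$$
Since $\|\Phi_{\sigma\sigma'}-\Phi_{\sigma\sigma}\|_{\rm op}\le C\Delta$, the same is true of $\Phi_{\sigma\sigma'}$ for small $\Delta$. Contour integration gives a unique, simple eigenvalue $\lambda$ near $1$, and the two operator bounds.

The eigenvalue is real because the map is real. It is symmetric because transposition intertwines $\Phi_{\sigma\sigma'}$ and $\Phi_{\sigma'\sigma}$. Item 1 gives its upper bound. Finally, the eigenvector $X=\Pi_{\sigma\sigma'}I=I+O(\Delta)$ satisfies
$$(1-\lambda)|X|^2=\tfrac12\sum_aq_a|O_aX-X|^2\le C\Delta^2 .\qquad∎$$

### 3.3 Bounds on the output energy

**Lemma 2.** *Under the random input, every $f\in\mathcal H$ satisfies*
$$\mathbb E\int_0^\infty\langle\psi_t,f\rangle^2dt\le C\iint\frac{|f(\sigma)||f(\sigma')|}{\Delta^2}\,d\nu\,d\nu.$$
*If $d=2$ and $\nu$ is Lebesgue measure, then $\mathbb E\int_0^T\langle\psi_t,f\rangle^2dt\le C\|f\|^2\log T$ for $T\ge2$.*

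*Proof.* Let $E_k$ be the contribution of the $(k+1)$st letter to the time integral. Condition on that letter and apply Proposition 3.1(1) to the preceding $k$ letters. This gives
$$\mathbb EE_k\le C\iint e^{-ck\Delta^2}|f(\sigma)||f(\sigma')|\,d\nu\,d\nu .$$
Summing over $k$ proves the first claim.

For planar Lebesgue measure, the Schur test gives $\mathbb EE_k\le C\|f\|^2/(1+k)$. Also $E_k\le C\|f\|^2$ always. For $k>4\lceil T/\tau\rceil$, Hoeffding's inequality shows that the first $k$ letters last less than $T$ with probability at most $e^{-k/8}$. The second claim follows. ∎

**Lemma 3.** *Let $s>1$, and let $b:\Sigma\to V$ be $\Lambda$-Lipschitz with $|b(\sigma)|\equiv|\phi|$. Let $R$ be the propagator of $N^2$ random letters, where $N\ge C(1+\Lambda)$. Then, for $f\in H^s(\Sigma,V)$,*
$$\mathbb E\langle b,Rf\rangle^2\ge N^{-d}\big(c\|f\|^2-CN^{-2s}\|f\|_{H^s}^2\big).$$

*Proof.* The left side is the quadratic form with kernel $\Phi_{\sigma\sigma'}^{N^2}\big(b(\sigma)b(\sigma')^\top\big)$. Put $w=\lambda^{N^2}\mathbf 1_{\Delta\le\Delta_0}$. By Proposition 3.1, this kernel equals
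$$\frac{|\phi|^2}{\dim V}\,w\,I+O\big((1+\Lambda)\Delta e^{-cN^2\Delta^2}+e^{-cN^2}\big).$$
By the Schur test, the remainder has operator norm at most $C(1+\Lambda)N^{-d-1}$. Since $w$ is symmetric,
$$\iint w\,\langle f(\sigma),f(\sigma')\rangle=\iint w\,|f(\sigma)|^2-\tfrac12\iint w\,|f(\sigma)-f(\sigma')|^2\ge cN^{-d}\|f\|^2-CN^{-d-2}\|\nabla f\|^2 .$$
The last step uses the Gaussian bounds on $w$ and the fact that $\Sigma$ is a box. Now apply the interpolation inequality $N^{-2}\|\nabla f\|^2\le\epsilon\|f\|^2+C_\epsilon N^{-2s}\|f\|^2_{H^s}$ with small $\epsilon$. ∎

## 4 Analysis and Proof of Theorem 1.1

Lemma 3 says that $N^2$ random letters probe the population at scale $1/N$. To repeat such a probe within one run, we must undo it quickly and very accurately.

A *pulse* is an admissible piecewise constant input of finite duration. Let $\mathcal S\subset C(\Sigma,SO(3))$ be the semigroup of propagators of pulses. We say that $g$ is *realized within $\delta$ in time $D$* if some pulse of duration at most $D$ has a propagator $g'$ with $\|g'-g\|_\infty\le\delta$. The maps $e^{tB_j}$ with $|t|\le1$ are called *elementary*.

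### 4.1 Fast reversal of pulses

**Proposition 4.1.** *Let $g\in\mathcal S$ and $\gamma>0$. There is a constant $C$ such that, for all $\delta\in(0,1)$, both $g^{-1}$ and every elementary map are realized within $\delta$ in time $C\delta^{-\gamma}$.*

We need two lemmas. The first is a version of the Fourier synthesis of [16]. Call a field $h_1\Omega_1+h_2\Omega_2$ *horizontal*, and identify it with $h_1+\mathrm ih_2$. Choose $\omega>0$ with $\Sigma\subset(-\pi/\omega,\pi/\omega)^d$. For $k\in\mathbb Z^d$ let $\theta_k=\omega\sum_{j\ne2}k_j\sigma_j$. An *atom* of order $|k|$ is a field
$$\pm\,gB_ig^{-1},\qquad g=e^{\theta_k\Omega_3}e^{\omega k_2\sigma_2\Omega_{i'}},\qquad\{i,i'\}=\{1,2\}.$$
Here $g$ is a product of $O(1+|k|)$ elementary maps.

**Lemma 4.** *Every horizontal $h\in H^s$, with $s>d/2$, is a sum $\sum_Z\alpha_ZZ$ of atoms with $\alpha_Z\ge0$ and $\sum\alpha_Z\le C\|h\|_{H^s}$. The partial sum $h_N$ over atoms of order at most $N$ satisfies $\|h-h_N\|_{L^2}\le CN^{-s}\|h\|_{H^s}$.*

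*Proof.* Averaging the atoms for $k_2$ and $-k_2$ gives $\sigma_2\cos(\omega k_2\sigma_2)e^{\mathrm i\theta_k}$ when $i=1$, and $\mathrm i$ times this when $i=2$. Since $a_2>0$, the function $h/\sigma_2$ has a $2\pi/\omega$-periodic extension that is even in $\sigma_2$ and has $H^s$ norm at most $C\|h\|_{H^s}$. Expand it in a Fourier series, which converges absolutely because $s>d/2$. ∎

**Lemma 5.** *The uniform closure $\bar{\mathcal S}$ is a group and contains all constant maps.*

This is a standard consequence of adiabatic passage. The Appendix gives a proof.

*Proof of Proposition 4.1.* We use cyclic shifts of a pulse, an idea from NMR decoupling [17]; see also [18]. Let $J_1=I,J_2,J_3,J_4$ be the diagonal matrices in $SO(3)$. Then
$$\sum_iJ_i\eta J_i^{-1}=0\qquad\text{for all }\eta\in\mathfrak{so}(3).$$
Fix a small $\epsilon>0$. By Lemma 5, the pulse for $g$ can be prolonged to a pulse $w_0$ with two properties. Its propagator is within $\epsilon$ of $I$. It has initial segments whose propagators $g_1=I,g_2,g_3,g_4$ are within $\epsilon$ of $J_1,\dots,J_4$.

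Suppose that $w_k$ begins with $w_0$ and has propagator $M_k$. Put $\delta_k=\|M_k-I\|_\infty$. Moving the $i$th initial segment to the end of $w_k$ gives a pulse whose propagator is exactly $g_iM_kg_i^{-1}$. Let $w_{k+1}$ be the concatenation of these four pulses, starting with $i=1$. It again begins with $w_0$.

Write $M_k=I+\eta+O(\delta_k^2)$, with $\eta$ its skew-symmetric part. Expanding the product gives
$$\delta_{k+1}\le C_0(\epsilon\delta_k+\delta_k^2),$$
where $C_0$ is absolute. Choose $\epsilon\le1$ with $2C_0\epsilon\le4^{-1/\gamma}$. Then $\delta_k\le4^{-k/\gamma}$, while $w_k$ lasts $4^k$ times as long as $w_0$. Deleting the initial pulse for $g$ from $w_k$ proves the claim for $g^{-1}$.

For $u\in\{0,\bar ue_j\}$ and bounded $t$, write
$$e^{tB(\cdot,u)}=e^{(t+r)B(\cdot,u)}\big(e^{rB(\cdot,u)}\big)^{-1}$$
with a fixed $r\ge|t|$. These maps are therefore realized within $\delta$ in time $C\delta^{-\gamma'}$, for any $\gamma'>0$.

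Each $B_j$ is a linear combination of at most two such generators. Suzuki's formulas [19] provide, for each $p$, finitely many real numbers $\alpha_i,\beta_i$ such that
$$\prod_ie^{\alpha_itX}e^{\beta_itX'}=e^{t(X+X')}+O(|t|^{p+1}),$$
uniformly for bounded $X,X'$. Use $r'=O(\delta^{-1/p})$ steps of this formula, and realize each factor within $c\delta/r'$. The total time is at most $Cr'(r'/\delta)^{\gamma'}$. This is at most $C\delta^{-\gamma}$ for large $p$ and small $\gamma'$. ∎

### 4.2 Steering a known profile

**Proposition 4.2.** *Let $s>d/2$ and $N\ge1$. For horizontal $h$ in a bounded subset of $H^s$, some pulse of duration at most $CN^{2s+2}$ has a propagator $g$ with $\|g-e^h\|_{L^2}\le CN^{-s}$. For $x,x'$ in a bounded subset of $H^s(\Sigma,S^2)$, some pulse of duration at most $CN^{2s+2}$ has a propagator $g$ with $\|gx-x'\|_{L^2}\le CN^{-s}$.*

*Proof.* We use a randomized product formula, as in [20]. By Lemma 4, $h_N=\alpha\,\mathbb EZ$, where $0\le\alpha\le C$ and $Z$ is a random atom of order at most $N$. Let $M=\lceil N^{2s}\rceil$ and $g=\prod_{i=1}^Me^{\alpha Z_i/M}$, with independent copies $Z_i$ of $Z$. Uniformly in $\sigma$,
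$$\mathbb Eg=\big(I+h_N/M+O(M^{-2})\big)^M=e^{h_N}+O(1/M).$$
By orthogonality,
$$\mathbb E|g-e^{h_N}|^2=2\langle e^{h_N}-\mathbb Eg,\,e^{h_N}\rangle=O(1/M).$$
Some realization of $g$ is thus within $CN^{-s}$ of $e^h$ in $L^2$. It is a product of $O(MN)$ elementary maps. Proposition 4.1 realizes each of them within $N^{-s}/(MN)$ in time $CN$. This proves the first claim.

For the second, it suffices to show that $x=g_xe_3$, where $g_x$ is a product of boundedly many exponentials of horizontal fields that are bounded in $H^s$. The first claim then applies to each factor of $g_{x'}g_x^{-1}$.

Fix $\sigma_0\in\Sigma$ and put $x^{(i)}(\sigma)=x\big(\sigma_0+\frac ir(\sigma-\sigma_0)\big)$ for $0\le i\le r$. By equicontinuity, a fixed large $r$ makes consecutive profiles uniformly close. The shortest rotation from $x^{(i)}$ to $x^{(i+1)}$ then has the form $e^{h_1\Omega_1}e^{h_2\Omega_2}e^{h_3\Omega_3}$. The $h_l$ are smooth functions of the two profiles, so they are bounded in $H^s$. Moreover,
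$$e^{h_3\Omega_3}=e^{\frac\pi2\Omega_1}e^{h_3\Omega_2}e^{-\frac\pi2\Omega_1}.$$
Finally, the constant profile $x^{(0)}$ is obtained from $e_3$ by one constant horizontal rotation. ∎

### 4.3 An informative input

**Proposition 4.3.** *Let $s>d/2$, let $T$ be large, and put $N=\lfloor T^{1/(2s+2d)}\rfloor$. There is a pulse of duration $T'\le T/2$ whose propagator is within $C/T$ of $I$ and for which*
$$\langle f,G_{T'}f\rangle\ge TN^{-d}\big(c\|f\|^2-C_1N^{-2s}\|f\|^2_{H^s}\big),\qquad f\in H^s(\Sigma,V).\tag{7}$$

*Proof.* Take $\mathcal A=\{0,\bar ue_1,\dots,\bar ue_d\}$ with equal probabilities, and $\tau$ satisfying (2). Put $\ell=N^{\min(1/2,\,s-1)}$. By Proposition 4.1 with small $\gamma$, each nonempty letter has an *undoing pulse* that realizes its inverse within $T^{-2}$. For large $T$, a letter and its undoing pulse together last at most $\ell$. Fix one such pair, call it the *cycle*, and let $\ell'$ be its duration.

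An *episode* has three parts:

1. Play $N^2$ random letters.
2. Repeat the cycle $\lceil N^2\ell/\ell'\rceil$ times.
3. Undo the nonempty letters of part 1 in reverse order.

An episode lasts at most $3N^2\ell$. Play $J=\lfloor T/(6N^2\ell)\rfloor$ independent episodes. The total time $\Theta$ spent in part 2 is deterministic and lies in $[T/12,T/2]$.

There are at most $T/\tau$ undoing pulses. Replacing each by an exact inverse therefore changes the propagator at any time by $O(1/T)$. In particular, the final propagator is within $C/T$ of $I$.

Let $R^{(i)}$ be the propagator on $V$ of part 1 of episode $i$. Let $b_t$, for $0\le t\le\ell'$, be the function $\psi_t$ of the cycle alone. Put
$$\Gamma_i=\frac1{\ell'}\int_0^{\ell'}\big(R^{(i)\top}b_t\big)\otimes\big(R^{(i)\top}b_t\big)\,dt .$$
Keeping only part 2 of each episode, we obtain
$$G_{T'}\ge\frac\Theta J\sum_{i=1}^J\Gamma_i-CI.$$

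Each $b_t$ is $C\ell$-Lipschitz in $\sigma$, and $\ell\le\sqrt N$. Hence $\langle f,\mathbb E\Gamma_1f\rangle$ satisfies the lower bound of Lemma 3. The $\Gamma_i$ are independent, identically distributed and bounded in Hilbert–Schmidt norm, so
$$\mathbb E\Big\|\frac1J\sum_i\Gamma_i-\mathbb E\Gamma_1\Big\|_2^2\le\frac CJ\le CN^{-2d-(s-1)}.$$
For some realization of the letters, this deviation is therefore $o(N^{-d})$. Fix that realization. Since $TN^{-d}\to\infty$, inequality (7) follows. ∎

### 4.4 Proof of Theorem 1.1

*Item 1.* Apply the pulse of Proposition 4.3, followed by $u=0$. Put $\alpha=2C_1TN^{-d-2s}$, and let $\tilde m$ minimize
$$\langle f,G_{T'}f\rangle-2\Big\langle f,\int_0^{T'}\psi_t\,dY_t\Big\rangle+\alpha\|f\|^2_{H^s}$$
over $f\in H^s(\Sigma,V)$. Testing the normal equation with $e=\tilde m-m$ and using (4) gives
$$\langle e,G_{T'}e\rangle+\tfrac\alpha2\|e\|_{H^s}^2\le\langle\zeta_{T'},e\rangle+\tfrac\alpha2\|m\|_{H^s}^2 .$$
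By (7), the left side is at least $cTN^{-d}\|e\|^2$. We have $\mathbb E\|\zeta_{T'}\|^2\le CT$, and $\|m\|_{H^s}\le C$ on $\mathcal P(s,K)$. Therefore
$$\mathbb E\|e\|^2\le C\big(N^{2d}/T+N^{-2s}\big)\le CN^{-2s}.$$

The functions $m$ arising from $\mathcal P(s,K)$ form a totally bounded subset of $\mathcal H$. Choose finitely many pairs in $\mathcal P(s,K)$ that give an $N^{-s}$-net of this subset. Let $(\hat x,\hat\rho)$ be the pair whose net point is nearest to $\tilde m$. By (5),
$$\mathbb E\,\mathcal E_{\rm est}\le CN^{-2s}\le CT^{-s/(s+d)}.$$

*Item 2.* Use the same pulse and estimator up to time $T'$. Then apply the pulse of Proposition 4.2 that steers $\hat x$ approximately to $x^*$. Only finitely many such pulses are needed, and each lasts $O(N^{2s+2})=o(T)$.

To finish exactly at time $T$, append a spin echo. It consists of two repetitions of the following: wait with $u=0$ for a time $t$, then apply the approximation of $e^{\pi\Omega_1}$ from Proposition 4.2. Since $(e^{\pi\Omega_1}e^{tB_0})^2=I$, the echo is within $CN^{-s}$ of $I$ in $L^2$ for every $t\ge0$. Choose $t$ so that the total duration is $T$.

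The total propagator $g$ satisfies $\|g\hat x-x^*\|_{L^2}\le CN^{-s}$. Rotations preserve $\operatorname{dist}$, so
$$\operatorname{dist}(x_\sigma(T),x_\sigma^*)\le\operatorname{dist}(x_\sigma(0),\hat x_\sigma)+C|g(\sigma)\hat x_\sigma-x^*_\sigma|.$$
As $\rho$ is uniformly bounded, item 2 follows from item 1.

*Item 3.* We use Assouad's method [21]. Put $N=\lceil T^{1/(2s+2d)}\rceil$ and divide $\Sigma$ into $N^d$ congruent boxes. Let $\beta_i$ be a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$, supported inside the $i$th box. For $\theta\in\{0,1\}^{N^d}$, put $v_\theta=\eta\sum_i\theta_i\beta_i$, where $\eta=\epsilon N^{-s}$. For a small constant $\rho_0>0$, consider the two families
$$(e_3,\ \rho_0+v_\theta)\qquad\text{and}\qquad(e^{v_\theta\Omega_1}e_3,\ \rho_0).$$
Their deviations from $(e_3,\rho_0)$ have $H^k$ norm at most $C_k\eta N^k$ for each integer $k\ge0$. By interpolation, both families lie in $\mathcal P(s,K)$ when $\epsilon$ is small.

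Let $\theta$ and $\theta'$ differ only in coordinate $i$. In either family, $|m_\theta-m_{\theta'}|$ is comparable to $\eta\beta_i$. Since $|\psi_t(\sigma)|=|\phi|$ under every input, Girsanov's theorem gives the Kullback–Leibler divergence of the two records as
$$\tfrac12\,\mathbb E_\theta\int_0^T\langle\psi_t,m_\theta-m_{\theta'}\rangle^2dt\le CT\eta^2N^{-2d}\le C\epsilon^2.\tag{8}$$
For small $\epsilon$, their total variation distance is at most $1/2$, by Pinsker's inequality. For any estimate of $m$, the mean square errors on box $i$ under $\theta$ and $\theta'$ then sum to at least $c\eta^2N^{-d}$. Sum over $i$ and average over $\theta$. Some $\theta$ has mean square error at least $c\eta^2\ge cT^{-s/(s+d)}$. By (5), this proves the estimation bound within each family.

A controller with final propagator $g$ defines the estimator $(g^{-1}x^*,\rho_0)$. On the second family, its estimation error equals the steering error. This proves the steering bound. ∎

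## 5 Analysis and Proof of Theorem 1.2

### 5.1 Convergence of the observer

The error of (3) satisfies $\dot e=(A(\cdot,u)-\kappa\,\phi\otimes\phi)e$, where $\phi$ is regarded as a constant function in $\mathcal H$. Its norm is nonincreasing. Put
$$\tilde A_a=A(\cdot,a)-\kappa\,\phi\otimes\phi,\qquad S_a=e^{\tau\tilde A_a},\qquad S_\varnothing=I,\qquad\Psi(X)=\sum_aq_aS_a^\top XS_a .$$
Let $Q_k=\Psi^k(I)$. Then $\langle e,Q_ke\rangle$ is the mean square error after $k$ letters, for initial error $e$. The operators $Q_k$ decrease strongly to some $Q\ge0$, and $\Psi(Q)=Q$.

**Proposition 5.1.** *If item 1 of Theorem 1.2 holds, then $Q=0$.*

The potential condition enters through the following lemma.

**Lemma 6.** *Assume item 1 of Theorem 1.2. If $F$ is a trace class operator on $\mathcal H$ and $\Delta^{-1}\operatorname{tr}F(\sigma,\sigma')\in L^2(\nu\otimes\nu)$, then $\operatorname{Tr}F=0$.*

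*Proof.* A singular value decomposition gives $\alpha,\beta\in L^2(\nu;\ell^2\otimes V)$ with
$$\operatorname{tr}F(\sigma,\sigma')=\langle\alpha(\sigma),\beta(\sigma')\rangle,\qquad\operatorname{Tr}F=\int\langle\alpha(\sigma),\beta(\sigma)\rangle\,d\nu .$$
By the Lebesgue–Besicovitch differentiation theorem [22] and separability, almost every $\sigma$ is a Lebesgue point of $\beta$. Suppose that $\langle\alpha(\sigma),\beta(\sigma)\rangle\ne0$ at such a point. Then, for some $c_\sigma>0$ and all small $r$,
$$\int_{\Delta\le r}\langle\alpha(\sigma),\beta(\sigma')\rangle^2\,d\nu(\sigma')\ge c_\sigma\,\nu\{\sigma':\Delta\le r\}.$$
Multiply by $r^{-3}$ and integrate in $r$, using $\Delta^{-2}=2\int_\Delta^\infty r^{-3}dr$. If the potential is infinite at $\sigma$, this yields
$$\int\Delta^{-2}\langle\alpha(\sigma),\beta(\sigma')\rangle^2\,d\nu(\sigma')=\infty.$$
By hypothesis, that occurs only on a null set. ∎

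*Proof of Proposition 5.1.* **Step 1: an energy bound.** For $a\in\mathcal A$, put $\phi_{a,t}=e^{t\tilde A_a}\phi$. Duhamel's formula, and differentiation of $e^{t\tilde A_a}e^{t\tilde A_a^\top}$, give
$$U_a-S_a=\kappa\int_0^\tau\phi_{a,t}\otimes\big(e^{(t-\tau)A(\cdot,a)}\phi\big)\,dt,\qquad I-S_aS_a^\top=2\kappa\int_0^\tau\phi_{a,t}\otimes\phi_{a,t}\,dt.\tag{9}$$
In particular, $U_a-S_a$ is trace class. Hence the operators
$$F_k:=(\Phi-\Psi)(Q_k)=\sum_aq_a\big[(U_a-S_a)^\top Q_kU_a+S_a^\top Q_k(U_a-S_a)\big]$$
satisfy $\|F_k\|_1\le C$, and they converge in trace norm to $F=(\Phi-\Psi)(Q)$.

Put $Z_k=I-Q_k$. Then
$$Z_0=0,\qquad Z_{k+1}=\Phi(Z_k)+F_k,\qquad0\le Z_k\le Z_{k+1}\le I.\tag{10}$$
Thus each $Z_k$ is trace class, and $\|Z_k\|_2\le\|Z_{k+1}\|_2$. Pairing the recursion with $Z_{k+1}$ gives
$$\|Z_{k+1}\|_2^2\le\tfrac12\|Z_{k+1}\|_2^2+\tfrac12\|\Phi Z_k\|_2^2+\|F_k\|_1 .$$
Therefore $\|Z_k\|_2^2-\|\Phi Z_k\|_2^2\le C$. By Proposition 3.1(1),
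$$\iint\Delta^2|Z_k(\sigma,\sigma')|^2\,d\nu\,d\nu\le C\qquad\text{for all }k.\tag{11}$$

**Step 2: the trace of $F$ vanishes.** For $\Delta\le\Delta_0$, define $\chi(X)=\operatorname{tr}\big(\Pi_{\sigma\sigma'}X(\sigma,\sigma')\big)$. Then $\chi(\Phi X)=\lambda\chi(X)$. Summing (10) over $k<M$ gives
$$\frac1M\sum_{k<M}\frac{\chi(F_k)}\Delta=\frac{\chi(Z_M)}{M\Delta}+\frac{1-\lambda}\Delta\cdot\frac1M\sum_{k<M}\chi(Z_k).$$
Take $L^2(\nu\otimes\nu)$ norms over $\{\epsilon\le\Delta\le\Delta_0\}$. By (11), the first term on the right has norm at most $C/(M\epsilon^2)$. Since $1-\lambda\le C\Delta^2$, the second has norm at most $C$.

Let $M\to\infty$ and then $\epsilon\to0$. The diagonal is null because $\nu$ has no atoms. It follows that $\chi(F)/\Delta$ is square integrable on $\{\Delta\le\Delta_0\}$. Moreover,
$$|\chi(F)-\operatorname{tr}F(\sigma,\sigma')|\le C\Delta|F(\sigma,\sigma')|.$$
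Hence $\Delta^{-1}\operatorname{tr}F(\sigma,\sigma')\in L^2(\nu\otimes\nu)$, and Lemma 6 gives $\operatorname{Tr}F=0$.

**Step 3: the kernel of $Q$ is everything.** By cyclicity of the trace and (9),
$$0=\operatorname{Tr}F=\sum_aq_a\operatorname{Tr}\big(Q(I-S_aS_a^\top)\big)=2\kappa\sum_{a\in\mathcal A}q_a\int_0^\tau\langle\phi_{a,t},Q\phi_{a,t}\rangle\,dt .$$
So $\ker Q$ contains all the $\phi_{a,t}$. In particular, it contains $\phi$ and the range of each $U_a-S_a$.

Since $Q=\Psi(Q)$, the kernel is invariant under each $S_a$, and hence under each $U_a$. By (2), $\|U_a-I\|_{\rm op}<1$. The logarithmic series then shows that the kernel is invariant under each $A(\cdot,a)$, and therefore under each $A_j$.

The unital algebra generated by the $A_j$ contains the scalar functions (6), which separate points. By the Stone–Weierstrass theorem, its closure contains all continuous scalar functions, and thus also the constant matrices $L_i$. Irreducibility now gives $C(\Sigma,V)\subset\ker Q$. Hence $Q=0$. ∎

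### 5.2 Proof of Theorem 1.2

*Item 1 implies item 2.* For each initial error, the error norm is nonincreasing, and its mean square tends to zero by Proposition 5.1. It therefore tends to zero almost surely. Discard the null sets belonging to a countable dense set of initial errors. The error propagators are contractions, so convergence then holds for all initial errors at once.

*Item 2 implies item 3.* Fix an input for which the observer converges. We claim that
$$\int_0^\infty\langle\psi_t,f\rangle^2dt=\infty\qquad\text{for every }f\ne0.\tag{12}$$
The rotated error $\tilde e=R_t^\top e$ satisfies $\dot{\tilde e}=-\kappa\langle\psi_t,\tilde e\rangle\psi_t$, an equation that can also be solved backward in time. Take the solution with $\tilde e(t_0)=f$. Then
$$\frac d{dt}\|\tilde e-f\|^2=-2\kappa\langle\psi_t,\tilde e\rangle\langle\psi_t,\tilde e-f\rangle\le\frac\kappa2\langle\psi_t,f\rangle^2 .$$
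If the integral in (12) were finite, a large $t_0$ would give $\|\tilde e(t)-f\|\le\|f\|/2$ for all $t\ge t_0$. This contradicts convergence and proves (12).

For $h\in\mathcal H$, let $f_T=(I+G_T)^{-1}h$. Then
$$\|f_T\|^2+\langle f_T,G_Tf_T\rangle=\langle f_T,h\rangle\le\|h\|^2.$$
Since $G_T$ increases with $T$, any weak limit point $f$ of $f_T$ satisfies $\langle f,G_tf\rangle\le\|h\|^2$ for all $t$. By (12), $f=0$. Hence $\langle h,(I+G_T)^{-1}h\rangle\to0$.

Fix an orthonormal basis $(h_i)$ of $\mathcal H$, and put $r_i(T)=\langle h_i,(I+G_T)^{-1}h_i\rangle$. By (4), the estimate $\tilde m=(I+G_T)^{-1}\int_0^T\psi_t\,dY_t$ satisfies
$$\mathbb E\langle h_i,\tilde m-m\rangle^2\le(1+\|m\|^2)\,r_i(T).$$
Let $k(T)$ be the largest integer $k\le T$ with $k\sum_{i\le k}r_i(T)\le1$. Then $k(T)\to\infty$. The projection of $\tilde m$ onto $h_1,\dots,h_{k(T)}$ has mean square error at most
$$\frac{1+\|m\|^2}{k(T)}+\sum_{i>k(T)}\langle h_i,m\rangle^2,$$
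which tends to zero. Item 3 follows from (5).

*Item 3 implies item 1.* If item 1 fails, the potential is bounded on some set $E$ with $\nu(E)>0$. Take two unknown pairs whose difference $f=m-m'$ is supported in $E$. Lemma 2 and the Schur test give $\int_0^\infty\langle\psi_t,f\rangle^2dt<\infty$ almost surely. By the Cameron–Martin theorem, the two laws of the entire record are then mutually absolutely continuous.

Apply this to a common profile and the densities $1$ and $1+\mathbf 1_E$. An estimator that converges in probability to the first density under the first law also does so under the second. It cannot be consistent for both. ∎

### 5.3 Proof of Corollary 1.3

For Lebesgue measure, the potential is infinite everywhere when $d=2$ and bounded when $d\ge3$. In the latter case, take $E=\Sigma$ in the preceding argument.

For $d=2$, repeat the proof of Theorem 1.1(3) with $N=\lceil(\log T)^{1/(2s+2)}\rceil$. By Lemma 2, the divergence in (8) is at most $C\eta^2N^{-2}\log T\le C\epsilon^2$. The resulting lower bound is $c\eta^2\ge c(\log T)^{-s/(s+1)}$. ∎

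## 6 Conclusions

For Sobolev data of order $s>d/2$, a Bloch ensemble with unknown states and density can be estimated, and steered, in one noisy run at the optimal mean square rate $T^{-s/(s+d)}$. With Lebesgue reference measure, the i.i.d. pulses considered here identify it when $d=2$, at best logarithmically, and do not identify it when $d\ge3$. The optimal input also uses random letters, but it repeatedly undoes them.

Theorem 1.2 extends to other ensembles on compact Lie groups, as a statement about recovering $m\in\mathcal H$. Let the $A_j$ be any Lipschitz skew-symmetric matrix functions that satisfy both conclusions of Lemma 1. Let $\phi\ne0$, and replace (2) by $\tau\|A(\sigma,a)\|_{\rm op}\le1$. Only the last paragraph of the proof of Proposition 5.1 changes. There one uses the matrix Stone–Weierstrass theorem [23]: a unital $*$-subalgebra of $C(\Sigma,M_k(\mathbb C))$ is dense if its point evaluations are irreducible and pairwise inequivalent.

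We have not determined the constants in Theorem 1.1, nor whether the logarithmic bound in Corollary 1.3 is attained. Relaxation is not covered, since both proofs use the orthogonality of the propagators.

## Appendix: Proof of Lemma 5

Fix $\omega_0>\max_\Sigma|\sigma_1|$. On $[0,D]$, use the admissible input with $u_j=0$ for $j\ge3$ and
$$u_1+\mathrm iu_2=\bar u\sin(\pi t/D)\,e^{\mathrm i\vartheta(t)},\qquad\vartheta(t)=-\frac{\omega_0D}\pi\sin(\pi t/D).$$
Its propagator $g_D$ lies in $\bar{\mathcal S}$, since the input is an $L^1$ limit of pulses. In the frame $\tilde x=e^{-\vartheta\Omega_3}x$, the equation becomes $\dot{\tilde x}=b(t/D)\times\tilde x$, where
$$b(r)=\sigma_2\bar u\sin(\pi r)\,e_1+(\sigma_1+\omega_0\cos\pi r)\,e_3 .$$
This field never vanishes on $[0,1]\times\Sigma$. Its direction $\hat b=b/|b|$ moves from $e_3$ to $-e_3$.

Put $v=(\hat b'\times b)/|b|^2$, so that $b\times v=\hat b'$. Direct differentiation gives
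$$\frac d{dt}\Big(\tilde x\cdot\hat b+\frac1D\,\tilde x\cdot v\Big)=\frac1{D^2}\,\tilde x\cdot v'.$$
Thus $\tilde x\cdot\hat b$ changes by $O(1/D)$, and $g_D(\sigma)e_3\to-e_3$ uniformly as $D\to\infty$.

Every rotation $g$ with $ge_3=-e_3$ satisfies $ge^{t\Omega_3}g=e^{-t\Omega_3}$. Consequently $g_De^{tB_0}g_D\to e^{-tB_0}$ uniformly, and $e^{-tB_0}\in\bar{\mathcal S}$ for $t\ge0$.

By the Lie product formula, the fields $X\in C(\Sigma,\mathfrak{so}(3))$ with $e^{tX}\in\bar{\mathcal S}$ for all $t\ge0$ form a closed convex cone. It contains $\pm B_0$ and $B_0\pm\bar uB_j$, and hence the span of all the $B_j$. So $\bar{\mathcal S}$ contains the inverse of every element of $\mathcal S$, and it is a group.

The cone is therefore invariant under conjugation by $\bar{\mathcal S}$, and it contains all atoms. By Lemma 4, it contains the constant fields $\pm\Omega_1$ and $\pm\Omega_2$. Their exponentials generate $SO(3)$. ∎
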